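# An efficient query algorithm for revising ordered binary decision diagrams and finite automata

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study exact learning of an ordered binary decision diagram (OBDD) that differs from a known OBDD in $d$ unknown nodes. We give a deterministic polynomial-time algorithm that asks $\mathrm{poly}(d,\log nm)$ equivalence queries and $m\cdot\mathrm{poly}(d,\log nm)$ membership queries, where $n$ is the size of the known OBDD and $m$ is the number of variables. Counterexamples may be arbitrary. For comparison, the bound for Nakamura's algorithm, which learns from scratch, is quadratic in the size of the target. Our method also revises arbitrary deterministic finite automata with a number of queries polylogarithmic in their size. Its intermediate hypotheses are not OBDDs, and we prove that this is unavoidable. We also prove that the exponent of $m$ is optimal unless general branching programs are learnable in polynomial time.

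*Keywords:* Ordered binary decision diagram; DFA; Query learning; Theory revision; Adaptive automata learning

## 1. Introduction

Deterministic finite automata (DFAs) can be learned from membership and equivalence queries [2,16], and so can OBDDs with a given variable ordering [7]. The DFA form of an OBDD has many states that only skip variables. Nakamura [14] showed that a learner need not pay for these predictable states: an $n$-node OBDD on $m$ variables can be learned with $n$ equivalence queries and $O(n(\log m+n))$ membership queries. We ask how far this principle goes. If the learner is given an arbitrary large diagram or automaton, and the target differs from it in $d$ unknown places, can it pay only for the difference?

This question has arisen in several areas. In theory revision, the goal is a number of queries polynomial in the number of changes and polylogarithmic in the size of the initial theory and the number of variables [9]. Finite automata are among the subjects of the open problems in [10]. In conformance testing, diagnosis of multiple faults has been guaranteed under independence conditions on the faults [8]. Adaptive automata learning, introduced by Groce, Peled and Yannakakis [11], reuses an old model and gives substantial savings in experiments [5,12]. However, the bound proved by Kruger, Junges and Rot [12, Theorem 6.2] is still linear in the number of states for equivalence queries, and at least quadratic for membership queries. The halving algorithm [13] asks few queries, but its running time is exponential in $d$.

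We give polynomial-time algorithms whose query complexity depends only polylogarithmically on the size of the known automaton. To our knowledge, these are the first such algorithms. They make no assumption on the automaton, the positions of the changes or the choice of counterexamples. The number of equivalence queries is polynomial in $d$ and in the logarithms of the other parameters. Up to factors of that kind, the total number of queries is as follows, where for DFAs $m$ bounds the length of counterexamples.

| Target | Our algorithm | Lower bound for polynomial time |
|---|---|---|
| OBDD | $m$ | $m^{1-\gamma}$ |
| DFA, no changed transition on a cycle | $m^2$ | $m^{2-\gamma}$ |
| Arbitrary DFA | $m^3$ | $m^{2-\gamma}$ |

The lower bounds hold for every $\gamma>0$ if, for example, factoring Blum integers is hard. The algorithms output the reduced OBDD or the minimal DFA, but they use efficiently evaluable programs as intermediate hypotheses. With polynomial-size OBDDs as hypotheses, $n^{1/2-o(1)}$ queries can be necessary even for $d=1$ and $m=O(\log^2 n)$.

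The main difficulty is that a change can spoil all known access strings and distinguishing strings, and we cannot afford to rebuild them. We therefore avoid identifying states. For an access string $u$, we learn to predict the value on $uv$ from the values on strings $wv'$, where $w$ is another access string and $v'$ is a proper suffix of $v$. The right rule is determined by the first changed transition on the run of $v$. We find adequate rules by multiplicative updates in the style of Winnow [13], combined with the specialist technique of Freund et al. [6]. The new ingredient is that a discarded rule keeps the suffix that refuted it, and is restored when a membership query fails to repeat the refutation. These queries do not depend on which state $u$ reaches, so all guesses of that state can share them.

Section 2 defines the problem. Section 3 adapts observation tables to revision, which we need in order to produce the final automaton. Section 4 shows the limit of such adaptations and introduces our data structure. The algorithms are given in Section 5 and analyzed in Section 6. Section 7 proves the lower bounds in the table, and Section 8 concludes.

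## 2. Preliminaries

The empty string is $\lambda$. For a string $v$, let $v_{\le j}$ be its prefix of length $j$ and $v_{>j}$ the remaining suffix. Logarithms have base 2.

A *reference* is an automaton $A=(Q,\Sigma,\delta,\alpha)$ with acceptance function $\alpha:Q\to\{0,1\}$. Its set of transitions is $E=Q\times\Sigma$, and $N=|E|\ge2$.

**Definition 1.** A DFA $B$ is a *$d$-revision* of $A$ if it is obtained from a disjoint union of copies of $A$ by redirecting at most $d$ transitions and choosing any initial state. The redirected transitions are *edits*, and the states they lead to are *entries*. The revision is *acyclic* if no edit lies on a directed cycle of $B$.

We write $B(w)$ for the state reached by $w$, $\bar B(w)\in Q$ for the state of which it is a copy, and $f(w)\in\{0,1\}$ for the value of $B$ on $w$. A set of strings *reaches* a state $\sigma$ if it contains some $w$ with $B(w)=\sigma$. There are at most $d$ entries, so at most $d+1$ copies are reachable. We repeatedly use the following fact.

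**P1.** Until it takes an edit, a run of $B$ stays in one copy and follows the transitions of $A$.

A membership query returns $f(w)$. An equivalence query for a hypothesis $h$ returns 'YES' or an arbitrary counterexample. The hypothesis may be any program that can be evaluated in polynomial time. The query is *proper* if the hypothesis is a DFA or, when the target is an OBDD, an OBDD with the given ordering.

The learner receives $A$, a bound $d\ge1$, and a bound $m\ge1$ on the length of counterexamples. Polynomial time means polynomial in $N$, $m$ and $d$. Put
$$L=\log(Nmd).$$
If $d$ and $m$ are not known, they can be guessed by doubling, at the cost of a factor $O(L)$.

**Definition 2.** Let $R$ be an OBDD with $n$ nodes, including both sinks, and with ordering $x_1<\dots<x_m$. An OBDD with this ordering, not necessarily reduced, is a *$d$-revision* of $R$ if it is obtained by adding or modifying at most $d$ internal nodes and choosing any root. A modification may change the variable and both children of a node.

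When $R$ consists of the two sinks, revision is the learning problem of [14].

Definition 2 reduces to Definition 1. Let $A$ have a dead state and states $(a,i)$ for all nodes $a$ and $0\le i\le m$. For $i<m$, bit $b$ leads from $(a,i)$ to $(a',i+1)$, where $a'$ is the $b$-child of $a$ if $a$ is labeled $x_{i+1}$, and $a'=a$ otherwise. All other transitions lead to the dead state. Only $(a,m)$ with $a$ the 1-sink accepts. Thus $N=O(nm)$.

Modifying a node redirects at most four transitions. A new node is obtained by redirecting two transitions in the chain of a sink in a fresh copy of $A$. Every edit increases $i$, so we obtain an acyclic $4d$-revision. Here $f$ vanishes outside $\{0,1\}^m$, so only strings of length $m$ need to be queried, and hypotheses are compared with the target only on $\{0,1\}^m$. A DFA hypothesis becomes a reduced OBDD by unrolling it for $m$ steps and reducing.

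Other kinds of change to a DFA are covered similarly. A new state costs $|\Sigma|$ edits in a fresh copy. A change of acceptance becomes an edit if every string is followed by an end marker leading to an accepting or a rejecting state.

## 3. Observation tables for DFAs

We recall the method of [2,16]. An observation table has sets of strings $S$ and $V$, both containing $\lambda$. Let $\mathrm{row}(w)=(f(wv))_{v\in V}$. The members of $S$ have distinct rows, and the table is kept *closed*: for $s\in S$ and $a\in\Sigma$, some member of $S$ has the row of $sa$. This defines a DFA $H$ whose states are the rows of $S$, whose initial state is $\mathrm{row}(\lambda)$, and whose acceptance is given by the $\lambda$-coordinate.

Let $H(w)$ be the state reached by $w$. Call $w$ *good* if $H(w)=\mathrm{row}(w)$, and *bad* otherwise. Every counterexample to $H$ is bad.

A bad string $w$ lets us *refine* $H$. Let $s_i\in S$ represent $H(w_{\le i})$. For some $v\in V$, the value $f(s_iw_{>i}v)$ differs between $i=0$ and $i=|w|$, and hence between some $i$ and $i+1$. Adding $w_{>i+1}v$ to $V$ and closing the table enlarges $S$. Therefore at most $(d+1)|Q|$ refinements are possible. The definitions also give the following.

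**P2.** Suppose $B(w)=B(w')$. If $w$ and $w'$ are good, then $H(w)=H(w')$. If $H(w)=H(w')$, then for every $z$, the string $wz$ is bad exactly when $w'z$ is bad.

### 3.1. Modifications for revision

The procedure Revise-Proper uses the reference to find almost all bad strings by itself. Let $M=\lfloor d\log N\rfloor+1$. Let $Y$ be a power of two with $Y\ge1+mMd(1+\log Y)$ and $\log Y=O(L)$.

The procedure keeps a set $U$ of weighted strings. Initially $U=\{\lambda\}$, and $\lambda$ has weight $Y$. For all $u\in U$ and $t\in Q$ it keeps costs $c_{u,t}$ on $E$. It runs in phases, and all costs are set to 1 at the start of a phase. A phase repeats the following round.

1. For all $u\in U$, $t\in Q$ and states of the product $A\times H$ reachable from $(t,H(u))$, compute a cheapest string $\zeta$ leading there under $c_{u,t}$. Test all the strings $u$ and $u\zeta a$ with $a\in\Sigma$. If one is bad, refine $H$ and repeat this step.
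2. Ask an equivalence query for $H$, and stop on 'YES'. Otherwise let $x$ be the counterexample. The *hint* of $u\in U$ is a shortest substring $za$ of $x$, with $a\in\Sigma$, such that $uza$ is bad, if there is one. The string $\lambda$ has a hint.
3. Sort the members of $U$ that have hints by increasing hint length. *Select* the shortest initial part of this list that has weight at least $Y$.
4. For each selected $u$ with hint $za$, and each $t$, let $\zeta$ be the string of Step 1 for the state $(\delta(t,z),H(uz))$. Let $Z^*$ and $Z$ be the sets of transitions of $A$ used from $t$ by $z$ and $\zeta$, respectively. Set $c_{u,t}$ to zero on $Z^*$ and double it on $Z\setminus Z^*$.
5. If some $u$ has been selected $M$ times in this phase, fix one such $u$ and end the phase. Double the weight of every string that has weight less than $Y$ and was selected in one of those $M$ rounds. For each of the $M$ hints $za$ of $u$, add the strings $uz_{\le j}$ to $U$, giving new strings weight 1.

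**Theorem 3.** *Revise-Proper learns every $d$-revision in polynomial time, using $O(d^4L^4)$ proper equivalence queries and polynomially many membership queries.*

**Proof.** Consider a selected $u$ with hint $za$. By Step 1 and the minimality of the hint, $uz'$ is good for every prefix $z'$ of $z$.

Suppose first that the run on $z$ from $B(u)$ takes no edit, and put $t=\bar B(u)$. By P1 and P2, two prefixes of $z$ that lead from $t$ to the same state of $A$ also lead from $H(u)$ to the same state of $H$. Removing cycles from the path of $z$ in $A$ therefore preserves its endpoint in $A\times H$. The resulting path costs at most $c_{u,t}(Z^*)$, so $c_{u,t}(Z)\le c_{u,t}(Z^*)$. Hence Step 4 does not increase the total of $c_{u,t}$.

The run on $\zeta$ from $B(u)$ takes an edit, since otherwise $u\zeta a$ would be bad by P1 and P2. Its first edit lies in the copy containing $B(u)$, and no edit in that copy corresponds to a member of $Z^*$. So Step 4 doubles the cost of some edit in that copy and sets none of them to zero. As the total cost starts at $N$, this cannot happen in all of $M$ selections of $u$.

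Thus the string $u$ that ends a phase has had a hint $z_1z_2a$ in which the last letter of $z_1$ takes an edit. Let $\sigma=B(uz_1)$. If $U$ did not reach the entry $\sigma$, it does after Step 5. Otherwise let $u'$ be the earliest member of $U$ reaching $\sigma$. In that round $u'$ and $uz_1$ were good, so $u'z_2a$ was bad by P2. Then $u'$ preceded $u$ in Step 3. It was therefore selected and had weight less than $Y$, so its weight doubles. It follows that at most $P=d(1+\log Y)$ phases are completed, and that $|U|\le Y$.

The weight selected in a round lies between $Y$ and $2Y$. The total weight is therefore always at most $2Y+2YMP$. Within a phase each string is selected at most $M$ times, so the phase has at most $M(2+2MP)$ counterexamples. This gives $O(M^2P^2)=O(d^4L^4)$ equivalence queries. Each step takes polynomial time. □

## 4. Data structure for revision

### 4.1. A barrier for proper hypotheses

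Revise-Proper asks few equivalence queries, but its number of membership queries is polynomial in $N$. Some polynomial dependence is forced by the form of its hypotheses.

**Theorem 4.** *There are reduced OBDDs with $n\to\infty$ nodes and $m=O(\log^2n)$ variables for which the following holds. Every deterministic learner of their 1-revisions whose hypotheses are polynomial-size OBDDs with the given ordering asks at least $n^{1/2-o(1)}$ queries in the worst case.*

**Proof.** See Appendix A. □

### 4.2. Predictors

A *track* is a pair $(u_0,z)$ of strings with $|z|\le m$. Its *points* are the strings $u_0z_{\le i}$ for $0\le i\le|z|$. An interval of points is *edit-free* if $B$ takes no edit between its first and last point. A single point is always edit-free.

A *predictor* is specified by a track, a family of intervals covering its points, and a finite nonempty set $W$ of strings called *pointers*. Its input is a point $u$, a nonempty string $v$, and a table $F:W\times\{1,\dots,|v|\}\to\{0,1\}$. Its output is a number in $[0,1]$ that estimates $f(uv)$. The *true table* is
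$$F(w,j)=f(wv_{>j}).$$
The *error* on $(u,v)$ is the distance between $f(uv)$ and the output for the true table.

**Experts and tokens.** The predictor has an *expert* $(I,t)$, of initial weight 1, for each interval $I$ in its family and each $t\in Q$. This expert supposes that $I$ is edit-free and that its first point reaches a copy of $t$. It is *awake* at the points of $I$. By running $A$ from $t$ along the track, it assigns a state $q(u)\in Q$ to each such point $u$.

Each expert keeps a counter $c(e,w)$, initially 0, for every pair $(e,w)\in E\times W$. The pair represents the rule that transition $e$ leads to the state $B(w)$. It owns
$$1+\lfloor c(e,w)/16\rfloor$$
*tokens*. A token is *live* or *dead*, and a dead token stores a string called its *witness*. Tokens are live when created. Let $\theta=N|W|$ be the initial number of tokens of an expert.

**Prediction.** An awake expert runs $A$ on $v$ from $q(u)$. If a transition $e$ first occurs at step $j$, then all tokens of the pairs $(e,w)$ have *position* $j$. The tokens that have a position are listed by position, with ties broken in a fixed order.

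The first $\theta$ live tokens in the list vote, and a token of $(e,w)$ at position $j$ votes $F(w,j)$. If the list has fewer than $\theta$ live tokens, each missing vote is the default value $\alpha(\delta(q(u),v))$. The expert outputs the mean of the $\theta$ votes. The predictor outputs the weighted mean over the awake experts.

**Training.** A predictor is trained only on an *example* $(u,v)$ with $|v|\le m$ on which its error is at least $1/4$. It is then given the true table. Each awake expert with error less than $1/8$ has its weight multiplied by $17/16$. Each other awake expert has its weight halved and is *updated* as follows.

1. Scan the list in order. On meeting a dead token of $(e,w)$ with position $j$ and witness $\omega$, revive it if
$$f(uv_{\le j}\,\omega)=f(w\,\omega).\tag{1}$$
Collect every scanned token that is live or has just been revived. Stop when $\theta$ tokens are collected or the list ends.
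2. Kill every collected token for which $F(w,j)\ne f(uv)$, and give it the witness $v_{>j}$.
3. For each collected token, add 1 to the counter of its pair. Create the new tokens that result.

Two properties follow directly.

**P3.** After $k$ trainings, the next training needs at most $km^2$ membership queries besides the true table. At most $km$ of these are for strings of length $m$.

Indeed, every witness is a proper suffix from one of the $k$ earlier examples, and the right side of (1) is known from that example's table. The string on the left is determined by $j$ and $\omega$, whichever expert asks for it.

**P4.** Suppose the only interval is the whole track, and there have been $k$ trainings. Then there are numbers $y(w)\ge0$ with $\sum_wy(w)\le1+k/16$ such that, on every input, changing $F$ only for pointers in a set $W'$ changes the output by at most $\sum_{w\in W'}y(w)$.

For this, let $y(w)$ be the weighted mean, over the experts, of the number of tokens owned by pairs $(e,w)$, divided by $\theta$.

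We say that an example $(u,v)$ *escapes* $W$ if the run on $v$ from $B(u)$ takes an edit, and $W$ does not reach the entry of its first edit.

**Lemma 5.** *Let $I$ be an edit-free interval of the family, with first point $u_I$. As long as no training example at a point of $I$ escapes $W$, the expert $(I,\bar B(u_I))$ is updated $O(d\log\theta)$ times.*

**Proof.** By P1, the states $B(u)$ for $u\in I$ lie in one copy of $A$, and $q(u)=\bar B(u)$. For $e\in E$, let $s(e)$ be the state of $B$ to which $e$ leads in this copy.

Consider an update on $(u,v)$. Let $j^*$ be the step at which the run on $v$ takes its first edit, with $j^*=\infty$ if there is none. If $e$ has position $j\le j^*$, then
$$B(uv_{\le j})=s(e).\tag{2}$$
If $j^*$ is finite, the transition $e^*$ taken at step $j^*$ has not occurred before, so its position is $j^*$. Call the update *dirty* if $j^*$ is finite and all tokens at position $j^*$ are scanned. Call it *clean* otherwise. A clean update scans only tokens to which (2) applies. Suppose there are $K$ updates, of which $D$ are dirty.

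First we bound $D$. For each edit $e^*$ that occurs as a first edit, fix $w^*\in W$ with $B(w^*)=s(e^*)$. In a dirty update with first edit $e^*$, every dead token of $(e^*,w^*)$ passes test (1), by (2). So all tokens of this pair are collected. If its counter was $c$, then $c+1\le16\theta$, and $c+1$ grows by $1+\lfloor c/16\rfloor\ge(c+1)/16$. Counters never decrease, so
$$D\le d\,\bigl(1+\log_{17/16}(16\theta)\bigr).$$

Next we bound the revivals. Dirty updates make at most $\theta D$ kills and at most $\theta D$ revivals. A token of $(e,w)$ killed in a clean update receives, by (2), a witness that distinguishes $s(e)$ from $B(w)$. While it has this witness, it cannot pass (1) in a clean update. So each revival in a clean update undoes a kill made in a dirty update, and there are at most $\theta D$ such revivals. At most $\theta+\theta K/16$ tokens are ever created. The total number of kills is therefore at most
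$$\theta+\theta K/16+2\theta D.$$

Finally, we show that every clean update makes at least $\theta/8$ kills and revivals together. At least $\theta/8$ of the votes were wrong. If $\theta$ tokens are collected and $\rho$ of them are revived, then the other $\theta-\rho$ all voted, so at least $\theta/8-\rho$ are killed. If fewer than $\theta$ are collected, the whole list is scanned, so $j^*=\infty$. The default value is then correct by P1. Hence all wrong votes came from collected tokens, and these are killed.

Combining the counts gives $(K-D)\theta/8\le\theta+\theta K/16+3\theta D$, that is, $K\le16+50D$. □

**Lemma 6.** *There is an absolute constant $C$ with the following property. Let $T\ge Cd\log(Nm|W|)$, and let $I$ be an edit-free interval of the family. If the predictor is trained $T$ times at points of $I$, then one of the first $T$ such examples escapes $W$.*

**Proof.** In each training, the updated experts hold at least $1/8$ of the awake weight, since otherwise the error of the predictor would be less than $1/8+1/8$. They lose at least $1/16$ of the awake weight, and the others gain at most that much. The total weight thus never exceeds its initial value, which is at most $(m+1)^2N$.

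If none of the $T$ examples escapes, the expert of Lemma 5 is updated $K=O(d\log\theta)$ times. Its weight then satisfies $(17/16)^{T-K}2^{-K}\le(m+1)^2N$, which is false for large enough $C$. □

In our algorithms, $|W|$ will be bounded by a fixed polynomial in $m$, $d$ and $T$. We can therefore fix an integer
$$T=\Theta(dL)$$
for which Lemma 6 always applies.

## 5. Algorithm

The algorithm has two stages. The first stage finds a program $h$ equivalent to the target. The second runs Revise-Proper, answers all its membership queries by evaluating $h$, and minimizes the result. Only the equivalence queries of the second stage go to the teacher.

We give two versions of the first stage. Both run in phases, and all predictors are initialized afresh at the start of a phase. Outputs of predictors are rounded to the nearer of 0 and 1, with ties rounded to 0.

### 5.1. OBDDs and acyclic revisions

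The procedure Revise-Acyclic keeps a list of tracks, initially $(\lambda,\lambda)$. Let $U$ be the set of their points, and assign each $u\in U$ to one track containing it. Each track has a predictor that uses all intervals and the pointer set $U$.

Define functions $h_u$ for $u\in U$ by induction on the length of the argument. Let $h_u(\lambda)=f(u)$. For $v\ne\lambda$, let $h_u(v)$ be the rounded output of the predictor of $u$ on $(u,v)$ with the table $F(w,j)=h_w(v_{>j})$. These functions can be evaluated in polynomial time by processing suffixes from shortest to longest. A phase repeats the following round.

1. Ask an equivalence query for $h_\lambda$. On 'YES', return $h_\lambda$. Otherwise let $x$ be the counterexample.
2. Query $f(uv)$ for all $u\in U$ and all suffixes $v$ of $x$.
3. Take the shortest suffix $v$ such that $h_u(v)\ne f(uv)$ for some $u\in U$. Train the predictor of one such $u$ on $(u,v)$.
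4. If this predictor has now been trained $(d+1)T$ times, add its examples to the list as new tracks and end the phase.

The suffix in Step 3 exists because $x$ is a counterexample, and it is nonempty. By its minimality, $h_u(v)$ was computed from the true table. The error is thus at least $1/2$, and the training is permitted.

### 5.2. Arbitrary DFAs

When edits lie on cycles, a track may contain $m$ occurrences of edits. We would like to use only the part of a track up to its first edit, and we search for that position with a further set of weights. A second layer of predictors tells us whether a failure was caused by using too much of a track or too little.

The procedure Revise-General keeps a set $U$, initially $\{\lambda\}$, and an initially empty list of *probes*. A probe is a pair $(u,v)$ with positive weights on the positions $1,\dots,|v|$. All the strings $uv_{\le j}$ will belong to $U$. The *cut* of a probe is the largest position $c$ such that the positions $c,\dots,|v|$ have total weight at least $m$. If there is no such position, the cut is 0. The positions after the cut have total weight less than $m$.

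The *inner tracks* are $(\lambda,\lambda)$ and, for each probe with cut $c\ge1$, the two tracks $(u,v_{\le c-1})$ and $(uv_{\le c},\lambda)$. Let $W\subseteq U$ be the set of their points, each assigned to one inner track containing it. Each inner track has an *inner predictor* with pointer set $U$. Each $u\in U$ has an *outer predictor* with track $(u,\lambda)$ and pointer set $W$. In all these predictors, the only interval is the whole track.

For $w\in W$ and $u\in U$, let $h_w(\lambda)=f(w)$ and $g_u(\lambda)=f(u)$. For $v\ne\lambda$:

- $h_w(v)$ is the rounded output of the inner predictor of $w$, with table $F(u',j)=g_{u'}(v_{>j})$;
- $g_u(v)$ is the rounded output of the outer predictor of $u$, with table $F(w',j)=h_{w'}(v_{>j})$.

A round begins with Steps 1 and 2 of Section 5.1 and continues as follows.

3. Take the shortest suffix $v$ of $x$ such that $h_w(v)\ne f(wv)$ for some $w\in W$, and fix such a $w$.
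   - (a) If the inner predictor of $w$ has error at least $1/4$ on $(w,v)$, train it.
   - (b) Otherwise, consider every $u\in U$ for which $g_u(v')\ne f(uv')$ for some proper suffix $v'$ of $v$. Train the outer predictor of $u$ on one such $(u,v')$.
4. If some predictor has now been trained $T$ times, fix one and end the phase. For each of its examples $(u,v)$, add all the strings $uv_{\le j}$ to $U$.
   - (a) If the predictor is inner and belongs to a probe with cut $c$, shorten that probe by deleting the positions from $c$ onward.
   - (b) If it is outer, double the weights after the cut in every probe. Then add its $T$ examples as new probes with all weights 1.

The trainings in Step 3(b) are permitted because, by the minimality of $v$, each $g_u(v')$ was computed from the true table.

## 6. Correctness and efficiency

**Lemma 7.** *On an acyclic $d$-revision, Revise-Acyclic stops after $O(d^6L^2)$ equivalence queries and $O(m^2d^9L^3)$ membership queries. Only $O(md^9L^3)$ of the membership queries are for strings of length $m$.*

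**Proof.** A run takes each edit at most once, so each track splits into at most $d+1$ edit-free intervals. When a phase ends, one such interval has received at least $T$ examples. By Lemma 6, one of them escapes $U$. This example becomes a track, so $U$ reaches a new entry. Hence at most $d$ phases are completed.

There are thus at most $1+d(d+1)T$ tracks, and $|U|=O(md^2T)$. Each round with a counterexample trains one predictor, so the number of rounds over all phases is $O(d\cdot d^2T\cdot dT)=O(d^4T^2)$.

In one round, Step 2 asks at most $(m+1)|U|$ queries, of which at most $|U|$ have length $m$. By P3, the training asks $O(m^2dT)$ queries, of which $O(mdT)$ have length $m$. Multiplying by the number of rounds and using $T=O(dL)$ gives the bounds. □

**Lemma 8.** *On any $d$-revision, Revise-General stops after $O((dL)^{10})$ equivalence queries and $O(m^3(dL)^{14})$ membership queries.*

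**Proof.** First we bound the number of phases. Call a phase *novel* if $U$ reaches a new entry at its end. There are at most $d$ novel phases. By Lemma 6, a phase ended by an inner predictor with an edit-free track is novel.

If the run on $v$ from $B(u)$ takes an edit, call the position of the first edit the *key* of the probe $(u,v)$. Suppose a phase that is not novel shortens this probe. The phase must have been ended by the track $(u,v_{\le c-1})$, and this track contains an edit. So the key is less than $c$ and survives. Therefore at most $d$ keys are ever deleted.

For the analysis, we let each entry have at most one *designated* key, which is a key whose edit leads to that entry. A key stays designated until it is deleted. Consider a phase ended by an outer predictor. By Lemma 6, the first edit of one of its examples leads to an entry $\sigma$ that $W$ does not reach.

- If $\sigma$ has no designated key, this example becomes a probe, and we designate its key.
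- If $\sigma$ has a designated key, that key lies after the cut of its probe, since otherwise $W$ would reach $\sigma$. Its weight is less than $m$ and is doubled.

There are at most $2d$ designations. Hence at most $P=2d(1+\lceil\log m\rceil)=O(T)$ phases are ended by outer predictors, and there are at most $PT$ probes.

A probe starts with weight at most $m$, gains less than $m$ in each of these $P$ phases, and loses at least $m$ whenever it is shortened. So it is shortened at most $P+1$ times. A phase ended by the inner track $(\lambda,\lambda)$ is novel. In total there are $O(T^3)$ phases. At any time there are $K=O(T^2)$ inner predictors, and $|U|=O(mT^4)$.

Next we bound the number of rounds in a phase. Step 3(a) occurs at most $KT$ times. Consider a sequence of consecutive rounds that use Step 3(b). The inner predictors do not change during it. Let $y(u)$ be the sum of the numbers given by P4 over all inner predictors, so that $\sum_uy(u)\le K(1+T/16)$.

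In each of these rounds, the inner predictor of $w$ is off by at least $1/2$ with the table made from $g$, and by less than $1/4$ with the true table. The two tables differ exactly at those $u$ whose outer predictors are trained. By P4, these $u$ have total $y$-value at least $1/4$. Each outer predictor is trained at most $T$ times, so the sequence has at most $4KT(1+T/16)$ rounds. A phase therefore has $O(K^2T^3)=O(T^7)$ rounds, and there are $O(T^{10})$ rounds in all.

Finally, Step 2 asks $O(m^2T^4)$ queries per round. There are $O(T^3(|U|+K)T)=O(mT^8)$ trainings, and each asks at most $m^2T$ further queries by P3. The total is $O(m^2T^{14}+m^3T^9)$. □

**Theorem 9.** *There are deterministic polynomial-time algorithms that learn every $d$-revision from arbitrary counterexamples, and output its reduced OBDD or minimal DFA, within the following bounds.*

1. *For OBDDs: $O(d^6L^2+d^4L^4)$ equivalence queries and $O(md^9L^3)$ membership queries, where $L=O(\log(nmd))$.*
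2. *For acyclic revisions of DFAs: $O(d^6L^2+d^4L^4)$ equivalence queries and $O(m^2d^9L^3)$ membership queries.*
3. *For arbitrary revisions of DFAs: $O((dL)^{10})$ equivalence queries and $O(m^3(dL)^{14})$ membership queries.*

**Proof.** By Lemmas 7 and 8, the first stage ends with 'YES' within the stated bounds. For OBDDs, strings of length other than $m$ are answered with 0 in both stages, without a query. The numbers of predictors, experts and tokens are polynomial, and so are the bit lengths of the weights. The strings in $U$ grow in length by at most $m$ per phase. Thus the first stage, and each evaluation of its hypotheses, takes polynomial time.

By Theorem 3, the second stage takes polynomial time and adds $O(d^4L^4)$ equivalence queries. It asks the teacher no membership query. □

## 7. Lower bounds

The halving algorithm learns every $d$-revision with $O(dL)$ equivalence queries, so a lower bound polynomial in $m$ must use the limit on running time. We reduce from learning general branching programs. Repeating the input in such a reduction is an idea of Pitt and Warmuth [15], and checking equality modulo a random prime is standard; see [1] for its use in OBDDs. Our addition is to hide the places where the equality check is interrupted, which prevents the learner from exploiting its membership queries.

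**Theorem 10.** *Let $\kappa=1$ for OBDDs, and $\kappa=2$ for acyclic revisions of DFAs over $\{0,1\}$. Suppose that, for some constants $0<\gamma<1$ and $b\ge0$, a polynomial-time algorithm learns $d$-revisions with probability at least $2/3$ using $O(m^{\kappa-\gamma}(dL)^b)$ queries. Then general branching programs are exactly learnable in expected polynomial time from membership and equivalence queries.*

**Proof.** Let $G$ be an unknown branching program on $s\ge2$ variables whose nodes have names in $\{1,\dots,s\}$. Let $M$ be a power of two with $s^C\le M<2s^C$, where $C>(4+3b)/\gamma$ is a constant.

A *block* consists of a fixed-length binary counter $c$, a string $y\in\{0,1\}^s$, which we also read as an integer, and a padding bit. A string is *regular with content $y$* if it consists of blocks with counters $1,\dots,sM$, all containing $y$. Let $\mathrm{enc}(y)$ be the regular string with content $y$ and padding bits 0.

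A *secret* is a pair $\tau=(p,\varphi)$ with independent components. The prime $p$ is uniform among the first $sM^2$ primes, and $\varphi$ maps residues to $\{1,\dots,M\}$. For $\kappa=1$, $\varphi$ is a uniformly random constant. For $\kappa=2$, it is drawn from a pairwise independent family of size polynomial in $s$, such as truncated affine maps over a binary field. Define
$$\ell_0(y)=0,\qquad \ell_i(y)=(i-1)M+\varphi(y\bmod p)\quad(0<i<s),\qquad \ell_s(y)=sM.$$

*The reference.* For every secret $\tau$ and all $i,g,j\in\{1,\dots,s\}$, the reference has a separate *checker* $C(\tau,i,g,j)$. It verifies that its first block $(c,y)$ has $c=\ell_{i-1}(y)+1$. It then verifies that the counter increases by one from block to block, and that the residue modulo $p$ stays the same. In the block with counter $\ell_i(y)$, just before the padding bit, it enters one of two *exits*, according to bit $j$ of that block's content.

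A failed test leads to a dead state. There is also one accepting state. All transitions from it and from the exits lead to the dead state. The reference has size polynomial in $s$ and does not depend on $G$.

*The target.* Let $C_{i,g}=C(\tau,i,g,j)$, where $j$ is the index of the variable tested at node $g$ of $G$. For a sink take $j=1$, and regard the sink as its own successor. The target $B_\tau$ starts in $C_{1,g}$ with $g$ the root of $G$. For $i<s$, both transitions from exit $\beta$ of $C_{i,g}$ are redirected to the start of $C_{i+1,g'}$, where $g'$ is the $\beta$-successor of $g$. For $g$ the 1-sink, the exits of $C_{s,g}$ are redirected to the accepting state.

This is an acyclic revision with $d=4s^2$. On a regular string with content $y$, its value is $G(y)$.

For $\kappa=1$, each checker reads a fixed range of positions, so the construction can be carried out with OBDDs. Put $O(\log s)$ selector variables first, to choose a checker, and $O(\log s)$ tag variables last. Let each exit be a node that tests that its padding bit is 1 and that the tag equals the name of the exit. Distinct tags keep the checkers and exits separate when this OBDD is reduced. Moving the root and redirecting the exits as above gives a $d$-revision that ignores the added variables and computes the function of $B_\tau$. We ignore those variables below as well.

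*Irregular strings.* We claim that a fixed irregular string is accepted by $B_\tau$ with probability at most $2M^{-\kappa}$.

To be accepted for any $\tau$, it must consist of blocks, the first with counter 1 and the last with counter $sM$. Being irregular, it then has consecutive blocks $(c,y)$ and $(c',y')$ with $(c',y')\ne(c+1,y)$. Fix the first such pair, which does not depend on $\tau$.

If $y=y'$, the string is rejected, because the tests force $c'=c+1$ both inside a checker and between two checkers. If $y\ne y'$, then $y-y'$ has at most $s$ prime factors, so the residues agree with probability at most $M^{-2}$. If the residues differ, acceptance requires the two blocks to be read by consecutive checkers. In that case
$$\varphi(y\bmod p)\equiv c,\qquad\varphi(y'\bmod p)\equiv c'-1\pmod M,$$
which has probability at most $M^{-\kappa}$. This proves the claim.

*The simulation.* Run the assumed algorithm on the reference, cutting it off at its time and query bounds. Answer a membership query for a regular string with content $y$ by querying $G(y)$, and answer every other membership query with 0. For a hypothesis $h$, including the final output, ask an equivalence query for $y\mapsto h(\mathrm{enc}(y))$. On 'YES' we have learned $G$. On a counterexample $y$, return $\mathrm{enc}(y)$, which is a counterexample for every $B_\tau$.

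We have $m=O(s^2M)$ and $dL=O(s^3)$. The number of queries is thus $O(M^{\kappa-\gamma}s^{4+3b})$, which is at most $M^\kappa/12$ for large $s$. The simulation does not depend on $\tau$. By the claim, with probability at least $5/6$ all its answers agree with $B_\tau$. It therefore learns $G$ with probability at least $2/3-1/6=1/2$, and we repeat it until it succeeds. □

Angluin and Kharitonov [4] proved that Boolean formulas are not predictable in polynomial time with membership queries if any one of the following is intractable: deciding quadratic residuosity, inverting RSA, or factoring Blum integers. Formulas have branching programs of polynomial size, and exact learning implies such prediction by the sampling argument of [2]. Under any of these assumptions, the exponents of $m$ in parts 1 and 2 of Theorem 9 are therefore optimal.

## 8. Conclusions

We have shown that OBDDs and DFAs can be revised in polynomial time, from arbitrary counterexamples, with a number of queries polylogarithmic in the size of the reference. Hypotheses more general than OBDDs are necessary for this. The logarithmic dependence on the number of variables that Nakamura obtained for learning from scratch does not extend to revision: under standard assumptions, the right exponent of $m$ is 1.

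For DFAs with edits on cycles, our bounds place the exponent between 2 and 3, and its exact value remains open. The exponents of $d$ and $L$ in Theorem 9 are large, and would have to be reduced for the algorithms to be practical.

## Appendix A. Proof of Theorem 4

We combine the randomized equality test [1] with an adversary argument in the style of [3]. Let $r$ be large and $k=\lceil\log^2r\rceil$. Order the variables as $\lceil\log r\rceil$ selector bits, then a $k$-bit integer $x$, then a $k$-bit integer $y$.

For each of the first $r$ primes $p$, let $f_p$ test whether $x\equiv y\pmod p$. These functions are distinct, and each has an OBDD with $O(kr\log r)$ nodes. The reference is the reduced OBDD in which the selector chooses one $f_p$. Its size satisfies $r\le n\le r^{2+o(1)}$, so $m=O(\log^2n)$. Every $f_p$ is obtained by redirecting both edges of the root, so it is a 1-revision.

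The adversary answers according to the function that tests $x=y$. In our ordering this function needs at least $2^k=n^{\Omega(\log n)}$ nodes, so it differs from every polynomial-size hypothesis, and a counterexample is always available. Each answer reveals the value at one input. If $x=y$, all the $f_p$ agree with that value. If $x\ne y$, at most $k$ of them disagree, because $x-y$ has at most $k$ prime factors. At least $(r-1)/k\ge n^{1/2-o(1)}$ queries are therefore needed to leave a single candidate. □
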